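# $L_1$-STABILITY OF LIPSCHITZ ATTENTION NETWORKS: A SWITCHING LEMMA FOR SOFTMAX

Claude

*Autonomous unpublished manuscript*

An attention network with fixed weights and no positional encoding, applied to a training sample and a test input, is a symmetric learning algorithm. Existing stability bounds for deep networks of this kind grow exponentially with the size of the attention scores. We prove that on i.i.d. samples the dependence is polynomial. Consider a fixed number $L$ of layers with bounded values and Lipschitz constant $\Lambda$, and a bounded Lipschitz loss. For every distribution, the $L_1$-stability and the mean squared error of the leave-one-out estimate are $O((\Lambda+\log n)^{L-1}/n)$. The logarithm can be dropped when all training examples are visible and the scores are bounded by $\Lambda$. The exponent is optimal: for $L\ge2$, the leave-one-out estimate is consistent uniformly over all networks with constant $\Lambda$ if and only if $\Lambda=o(n^{1/(L-1)})$. We also prove a high-probability bound. The main tool is an extension of Håstad's switching lemma from Boolean gates to weighted averages.

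*Keywords*: Stability; leave-one-out estimate; attention; in-context learning; switching lemma.

## 1. Introduction

A basic task of learning theory is to determine, from the training sample alone, how well a learned function will predict. Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from an unknown distribution $\mu$ on $\mathcal Z=\mathcal X\times\mathcal Y$, and let $S^{\setminus i}$ be $S$ without $z_i$. For a given algorithm, write $\ell(S;z)\in[0,1]$ for the loss at $z=(x,y)$ of the function learned from $S$. Following Rakhlin, Mukherjee and Poggio [17], put

$$I_{\exp}(S):=\mathbb E_z\,\ell(S;z),\qquad \Phi_n:=I_{\exp}(S)-\frac1n\sum_{i=1}^n\ell(S^{\setminus i};z_i).$$

Thus $\Phi_n$ is the error of the *leave-one-out*, or *deleted*, estimate. For symmetric algorithms it is controlled by the *$L_1$-stability*

$$\beta_1(n):=\mathbb E_{S,z}\big|\ell(S;z)-\ell(S^{\setminus1};z)\big|$$

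through the following inequality [17, Theorem 4.2], which goes back to [6]:

$$\mathbb E\Phi_n^2\le2\beta_1(n-1)+4\beta_1(n)+\frac1n.\tag{1.1}$$

The first direction proposed at the end of [17] is to establish stability for algorithms that are in actual use. We do this for learning *in context*, in which a pretrained network receives the whole sample as its input and returns a prediction. Tabular foundation models [14] are a prominent use of this principle. Our model is the following.

**Definition 1.1.** An *attention network* acts on the tokens $z_0=(x,*),z_1,\dots,z_n$, where $z_0$ is the unlabeled query. Token $i$ starts in a state $u_i^0$ that depends only on $z_i$. In layer $r=1,\dots,L$, each head $h=1,\dots,H$ computes

$$W_{ij}=\kappa(z_i,z_j)\,e^{s(z_i,z_j;\,u_i^{r-1},u_j^{r-1})},\qquad a_i^h=\frac{\sum_jW_{ij}\,v(z_i,z_j;u_i^{r-1},u_j^{r-1})}{\sum_jW_{ij}}.$$

The new state is $u_i^r=F(z_i;u_i^{r-1},a_i^1,\dots,a_i^H)$. The kernel $\kappa$, the score $s$ and the value $v$ may vary with the layer and the head, and $F$ may vary with the layer. The states of each layer lie in a metric space with metric $d$.

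The network has *constants* $\Lambda\in\{1,2,\dots\}$ and $G\ge1$ if the following hold.

1. $\kappa\ge0$, $\kappa(z,z)>0$, and $v$ takes values in the unit ball of a normed space.
2. For fixed tokens, $s$ and $v$ are $\Lambda$-Lipschitz in each of the two states.
3. $d\big(F(z;u,a^1,\dots,a^H),F(z;\tilde u,\tilde a^1,\dots,\tilde a^H)\big)\le\Lambda\,d(u,\tilde u)+\frac1H\sum_h\|a^h-\tilde a^h\|$.
4. The loss $\ell(S;z)\in[0,1]$ is a function of $(u_0^L,z)$ that is $G$-Lipschitz in $u_0^L$.

All maps are measurable and are fixed before the sample is drawn. No regularity in the tokens themselves is assumed. In particular, $\kappa$ may be a mask or a kernel of arbitrarily small bandwidth.

**Example 1.2.** Take states in the Euclidean unit ball of any dimension, $\kappa\equiv1$, scores $\langle u_i,B_hu_j\rangle$ and values $V_hu_j$. Add the head outputs to $u_i$, and apply a $\lambda$-Lipschitz map into the unit ball, representing the feed-forward block and the normalization. Suppose that $\|B_h\|\le b_s$ and $\|V_h\|\le b_v$, with $b_s,b_v,\lambda\ge1$. Divide the values by $b_v$ and set $d(u,\tilde u)=\|u-\tilde u\|/(\lambda b_vH)$. This transformer then satisfies Definition 1.1 with $\Lambda=\lceil\lambda b_sb_vH\rceil$. A loss that is $1$-Lipschitz for the Euclidean norm has $G=\lambda b_vH$.

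**We show that every attention network with constants $\Lambda$ and $G$ satisfies, for every distribution and every $n\ge2$,**

$$\beta_1(n)+\mathbb E\Phi_n^2\le C^LG\,\frac{(\Lambda+\log n)^{L-1}}{n}.\tag{1.2}$$

Throughout, $C$ and $c$ denote positive absolute constants, and $C_L$ depends only on $L$. For $G=1$ and $\Lambda\ge\log n$, the bound (1.2), truncated at one, is optimal up to the factor $C^L$.

The paper is arranged as follows. Sec. 2 reviews earlier work and shows why the randomness of the sample must be used. Sec. 3 proves the switching lemma and deduces a sensitivity bound on the discrete cube. Sec. 4 proves (1.2), removes the logarithm for bounded scores, gives the lower bounds, and derives a consequence for Boolean functions. Sec. 5 gives a high-probability bound for $\Phi_n$. Sec. 6 lists limitations and open questions.

## 2. Historical Remarks and Motivation

Distribution-free bounds for the deleted estimate began with Rogers and Wagner [19] for local rules, and with Devroye and Wagner [6] for potential function rules. Such rules perform one round of selection or averaging. An attention network performs several, and each round uses a similarity computed from the same sample. Some restriction on the algorithm is needed, since there are algorithms whose error cannot be estimated from the sample by any method [8].

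For transformers, the closest result is that of Li, Ildiz, Papailiopoulos and Oymak [15], who proved a form of Uniform Stability [2]. For scores of size $\Gamma$, with the other maps normalized, their bound is of order $((1+\Gamma)e^\Gamma)^L/n$. Hahn [10] and Nagler [16] also obtained bounds of order $1/n$ on the effect of one token, with constants exponential in the scores. The sensitivity bounds of Hahn and Rofin [11] contain similar factors. Continuity of attention as a map on probability measures is studied in [3, 5]. Bounds exponential in $\Gamma$ stop being informative when $\Gamma$ is of order $\log n$, which is when attention becomes able to single out one example.

Polynomial bounds were known in two other situations. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, so a small perturbation of all the states grows by a polynomial factor per layer [7]. However, deleting an example is not a small perturbation. Also, networks with *hard* attention over a finite alphabet can be simulated by circuits of bounded depth [12]; see [10] for an earlier argument by restrictions. Håstad's switching lemma [13] and Boppana's sensitivity theorem [1] then apply. They do not apply directly to a weighted average, which may depend on all of its inputs after any restriction.

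Two examples show what can be expected.

**Example 2.1.** Let $x$ be uniform on $[0,1]$, let $y$ be an independent fair bit, and use the absolute loss. Take one layer with $\kappa\equiv1$. The score is $2\log n$ on training examples having the same input as the query, and $0$ elsewhere. The value of a token is its label, or $0$ for the query. Predict with the head output. The training error is at most $1/(n+1)$, while $I_{\exp}=1/2$. Thus scores of logarithmic size already destroy Uniform Stability and the resubstitution estimate.

**Example 2.2.** Let the sample contain $n/2$ distinct inputs, each occurring once with label $0$ and once with label $1$. In the first layer, each example averages the labels at its own input and stores the distance of this average from $1/2$. The query stores $0$. In the second layer, the query attends to all tokens, with score $\Lambda u_j$ and value $u_j$.

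On the full sample the output is $0$. Deleting any example puts its partner in state $1/2$, and the output becomes

$$\frac12\cdot\frac{e^{\Lambda/2}}{e^{\Lambda/2}+n-1}.$$

The effects of the $n$ deletions therefore add up to at least $\frac14\min(n,e^{\Lambda/2})$.

Hence an exponential bound is unavoidable for the worst sample, even after averaging over the deleted point. We must prove that samples of this kind are rare under *every* product distribution.

To do so, we build randomized decision trees which need not compute the states. They only have to distinguish two inputs with a probability that reflects the distance between the corresponding states. The counting argument is a weighted version of Razborov's encoding proof [18] of the switching lemma. The trees sample from a shrinking upper envelope, as in adaptive rejection sampling [9].

## 3. Bounding the Sensitivity on the Cube

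In this section there are $N\ge2$ tokens, and token $i$ carries one bit $\omega_i$ of an input $\omega\in\{0,1\}^N$. A *network on the cube* is defined by the formulas and conditions 1–3 of Definition 1.1, with $z_i$ replaced by $(i,\omega_i)$. Thus all maps may depend on positions. We write $\omega^k$ for $\omega$ with bit $k$ flipped.

### 3.1. *Comparing two inputs*

For inputs $\omega,\omega'$, define

$$D_i^r(\omega,\omega'):=\begin{cases}d\big(u_i^r(\omega),u_i^r(\omega')\big),&\omega_i=\omega_i',\\ \infty,&\omega_i\ne\omega_i',\end{cases}\qquad e_i^r:=1-\exp(-\Lambda D_i^r).$$

The *sensitivity* of layer $r$ at $\omega$ is

$$\sigma^r(\omega):=\max_i\sum_{k=1}^Ne_i^r(\omega,\omega^k).$$

Note that $\sigma^0=1$ and $\sigma^r\le N$.

Fix a layer $r$, a token $i$ and a head. Write $W_j,v_j,a$ for the weights, values and output at $\omega$, and let $Z=\sum_jW_j$. Primes denote the same quantities at $\omega'$. Set

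$$\varphi_j:=1-\exp\big(-\Lambda(D_i^{r-1}+D_j^{r-1})\big),\qquad \chi:=\frac{\sum_j\max(W_j,W_j')\,\varphi_j}{\max(Z,Z')}\in[0,2].$$

Let $\bar\chi$ be the average of $\chi$ over the heads.

**Lemma 3.1.** *We have $(1-\varphi_j)W_j\le W_j'$ for every $j$, and*

$$D_i^r\le\Lambda D_i^{r-1}+5\bar\chi.$$

**Proof.** The first claim is trivial if bit $i$ or bit $j$ differs between the inputs. Otherwise it follows from the Lipschitz condition on $s$. By symmetry, $|W_j-W_j'|\le\varphi_j\max(W_j,W_j')$. Since $\min(2,y)\le3(1-e^{-y})$ for $y\ge0$, we also have $\|v_j-v_j'\|\le3\varphi_j$.

Assume without loss of generality that $Z\ge Z'$. The identity

$$a-a'=\frac1Z\sum_jW_j(v_j-v_j')+\frac1Z\sum_j(W_j-W_j')(v_j'-a')$$

gives $\|a-a'\|\le5\chi$. Condition 3 finishes the proof when $\omega_i=\omega_i'$. Otherwise both sides are infinite. □

Let $A_{ij}(\omega)$ be the average of $W_j/Z$ over the heads of the layer in question, so that $\sum_jA_{ij}=1$. We have $\varphi_j\le e_i^{r-1}+e_j^{r-1}$ and $\min(1,y)\le2(1-e^{-y})$. Lemma 3.1 therefore implies

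$$\min(1,D_i^r)\le2e_i^{r-1}+5\sum_j\big(A_{ij}(\omega)+A_{ij}(\omega')\big)\big(e_i^{r-1}+e_j^{r-1}\big).\tag{3.1}$$

### 3.2. *A switching lemma for weighted averages*

A *subcube* $Q$ is obtained by fixing some coordinates; the others are *free*. A *$\rho$-restriction* of $Q$ is a random subcube in which each free coordinate independently stays free with probability $\rho$, and is otherwise fixed to a fair bit.

A decision tree $T$ on $Q$ adaptively reads free coordinates of its input. Let $T(\omega)$ be the ordered set of coordinates it reads on input $\omega$. The tree *separates* $\omega$ and $\omega'$ if they reach different leaves, that is, if they differ somewhere on $T(\omega)$. Any randomized procedure for reading coordinates defines a random decision tree.

**Definition 3.2.** A *gate* on $Q$ is a finite family of functions $W_j:Q\to[0,\infty)$ and random decision trees $T_j$ on $Q$, such that $Z:=\sum_jW_j>0$ and

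$$W_j(\omega)\;\mathbb P(T_j\text{ does not separate }\omega,\omega')\le W_j(\omega')\qquad\text{for all }\omega,\omega'\in Q.\tag{3.2}$$

For a subcube $R\subseteq Q$, define the probability vector

$$\pi_R(j):=\frac{\max_RW_j}{\sum_{j'}\max_RW_{j'}}.$$

Let $Q'\subseteq Q$ be a subcube and $\omega\in Q'$ an unknown input. We describe a procedure, called a *probe* of the gate, which may follow earlier probes of the same input. A coordinate is *unread* if it is free in $Q'$ and no probe has read it yet.

The probe proceeds in rounds. Let $R$ be the subcube of $Q'$ determined by all answers received before the current round.

1. Draw $J$ from $\pi_R$. Let $\eta$ be the lexicographically first maximizer of $W_J$ on $R$.
2. Draw a fresh copy $T$ of $T_J$. If $T(\eta)$ contains no unread coordinate, end the round. In this case $T$ is the *closing tree* of the round.
3. Otherwise, read $\omega$ at the unread coordinates of $T(\eta)$, in their order along the path. Then run $T$ on $\omega$, reading unread coordinates as they are met. Return to step 2, keeping $J$ and $\eta$.

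A round is *quiet* if its first tree is closing. The probe stops after its first quiet round. It terminates because every pass through step 3 reads a new coordinate.

Observe that if the first tree of a round separates two points of $R$, then so does the probe. Indeed, that tree cannot be closing, since otherwise all points of $R$ would reach the leaf of $\eta$. It is therefore run on the input.

**Lemma 3.3.** *Suppose that $\omega,\omega'\in Q'$ have not been separated before a probe. The conditional probability that the probe does not separate them is at most $1/(1+\chi^*)$, where*

$$\chi^*:=\frac{\sum_j\max(W_j(\omega),W_j(\omega'))\,\mathbb P(T_j\text{ separates }\omega,\omega')}{\max(Z(\omega),Z(\omega'))}.$$

**Proof.** Consider a round that starts with $\omega,\omega'\in R$, and put $U=\sum_j\max_RW_j$. If the round is quiet, its tree does not separate $\eta$ from $\omega$. By (3.2), the round is therefore quiet with probability at most $Z(\omega)/U$. Its first tree separates $\omega$ from $\omega'$ with probability at least $\chi^*Z(\omega)/U$.

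Summing over the rounds that start with the two inputs unseparated gives

$$\mathbb P(\text{separation})\ge\chi^*\,\mathbb P(\text{no separation}),$$

which is the claim. □

Each coordinate is read while a path $T(\eta)$ or $T(\omega)$ is being followed. Its index along this path, counting all nodes from the root, is its *position*.

**Theorem 3.4 (Switching lemma).** *Fix $m$ gates on $Q$, integers $b,t\ge1$, and $0<\rho\le1/2$. For $\omega\in Q'\subseteq Q$, probe the gates one after another. Let $E(Q',\omega)$ be the event that at least $t$ coordinates are read and that the first $t$ all have position at most $b$. If $Q'$ is a $\rho$-restriction of $Q$, then*

$$\mathbb E_{Q'}\max_{\omega\in Q'}\mathbb P\big(E(Q',\omega)\big)\le4^m(512\rho b)^t.$$

**Proof.** *Transcripts.* Stop a run belonging to $E(Q',\omega)$ at its $t$-th read. Its transcript $\tau$ records, in order, the indices $J$, the non-closing trees, the answers, and the ends of rounds. The closing trees themselves are not recorded.

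On any input consistent with the answers, the probability of $\tau$ is

$$p(Q',\tau)=\prod_{\text{rounds}}\pi_R(J)\ \prod_{\text{recorded trees}}\mathbb P(T_J=T)\ \prod_{\text{completed rounds}}q.\tag{3.3}$$

Here $q$ is the probability that $T_J(\eta)$ avoids the coordinates still unread at the end of the round. It is enough to bound $\mathbb E_{Q'}\sum_\tau p(Q',\tau)$.

*Encoding.* Obtain $Q^*$ from $Q'$ by fixing each of the $t$ coordinates read. Each is fixed to its value in the point $\eta$ of the round in which it was read. Under the law of a $\rho$-restriction,

$$\mathbb P(Q')=\Big(\frac{2\rho}{1-\rho}\Big)^t\mathbb P(Q^*)\le(4\rho)^t\,\mathbb P(Q^*).\tag{3.4}$$

We also form a code $w$. It lists the events of the run using four symbols: a recorded tree, a read on $T(\eta)$, a read on $T(\omega)$, and the end of a round. For each read it also gives the position and the answer.

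There are $t$ reads, at most $t$ recorded trees, and at most $m+t$ completed rounds. After padding the list to length $m+3t$, we see that the number of codes is at most

$$4^{m+3t}(2b)^t.\tag{3.5}$$

*Decoding.* Given $(Q^*,w)$, the following randomized decoder tries to recover $(Q',\tau)$. It maintains a subcube $R^*$, initially $Q^*$. The number of quiet rounds so far, which is visible in $w$, identifies the current gate. At the start of a round the decoder draws $J$ from $\pi_{R^*}$. Whenever $w$ announces a recorded tree, it draws a fresh copy $T$ of $T_J$.

- To identify a read on $T(\eta)$, it follows $T$ to the stated position, using the values fixed in $R^*$.
- To identify a read on $T(\omega)$, it does the same, but uses the answers from $w$ at all coordinates already identified.
- At the end of the round, it overwrites in $R^*$ the coordinates identified in that round by their answers.

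Finally, it frees the $t$ identified coordinates in $Q^*$, and outputs this subcube together with the transcript. If an instruction cannot be carried out, it outputs nothing.

Suppose that $(Q',\tau)$ is encoded as $(Q^*,w)$ and that the decoder's draws agree with those in $\tau$. We claim that at the start of every round, $R^*$ is obtained from $R$ by fixing the coordinates read in this and later rounds to their values in $Q^*$.

This holds initially. Assume that it holds at the start of some round. Then $R^*$ agrees with $\eta$ on the coordinates fixed in $R$ and on those read in this round. On either kind of path, every coordinate preceding a read is fixed in $Q'$ or has been read earlier. Hence both paths are followed correctly, and the overwriting restores the claim for the next round.

The decoder therefore outputs $(Q',\tau)$ with probability at least

$$\prod_{\text{rounds}}\pi_{R^*}(J)\ \prod_{\text{recorded trees}}\mathbb P(T_J=T).\tag{3.6}$$

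*Comparison.* Since $R^*\subseteq R$, the denominator of $\pi_{R^*}$ is at most that of $\pi_R$. In a completed round, take any $\zeta\in R^*$. It can differ from $\eta$ only at coordinates still unread at the end of the round. A closing tree thus does not separate $\eta$ from $\zeta$, and (3.2) gives

$$q\max_RW_J=q\,W_J(\eta)\le W_J(\zeta)\le\max_{R^*}W_J.$$

So $q\,\pi_R(J)\le\pi_{R^*}(J)$. In the final, uncompleted round we have $\eta\in R^*$, and so $\pi_R(J)\le\pi_{R^*}(J)$.

It follows that (3.3) is at most (3.6). Consequently, the numbers $p(Q',\tau)$ of all pairs with a given encoding $(Q^*,w)$ sum to at most one. Summing over encodings, and using (3.4) and (3.5), we obtain the bound

$$(4\rho)^t4^{m+3t}(2b)^t=4^m(512\rho b)^t.\qquad\square$$

The last comparison is what allows real weights. Fixing later coordinates may lower the weight of $J$ and make $J$ harder to decode. By (3.2), the probability of closing the round is then smaller by at least the same factor.

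### 3.3. *Passing through the layers*

**Theorem 3.5.** *Consider a network on $\{0,1\}^N$ with constant $\Lambda$, and let $\omega$ be uniform. For every $0\le r\le L$ and every integer $t\ge16\Lambda+8\log_2N$,*

$$\mathbb P\big(\sigma^r(\omega)>(2^{16}t)^r\big)\le2^{-t/2}.$$

**Proof.** Put $\delta_0=0$ and $\delta_r=(13t)^{r-1}2^{-t}$ for $r\ge1$. Call a subcube $Q$ *$r$-good* if every token $i$ has a random tree $T_i^r$ on $Q$ such that, for all $\omega,\omega'\in Q$,

$$\mathbb P(T_i^r\text{ does not separate }\omega,\omega')\le\exp\big(-\Lambda D_i^r(\omega,\omega')\big),\tag{3.7}$$

$$\mathbb P\big(|T_i^r(\omega)|\ge t\big)\le\delta_r.\tag{3.8}$$

The full cube is $0$-good: let $T_i^0$ read bit $i$ only.

Set $b_1=2$, $b_r=2t$ for $r\ge2$, and $\rho_r=2^{-13}/b_r$. We show that a $\rho_r$-restriction $Q'$ of an $(r-1)$-good subcube $Q$ is $r$-good with probability at least $1-N2^{-t}$. For $r=1$ we use the full cube and the trees just described.

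Fix $i$. Each head of layer $r$ defines a gate on $Q$. Its weights are $W_{ij}$, and its $j$-th tree runs independent copies of $T_i^{r-1}$ and $T_j^{r-1}$. By (3.7), this tree separates two inputs with probability at least $\varphi_j$. Lemma 3.1 then gives (3.2). We also use a trivial gate, with the single weight $1$ and the tree $T_i^{r-1}$.

Define $T_i^r$ on $Q'$ by making $\Lambda$ probes of the trivial gate, followed by $15\Lambda$ probes of independent, uniformly chosen heads.

Given that two inputs are still unseparated, a trivial probe fails to separate them with probability at most $\exp(-\Lambda D_i^{r-1})$, by the observation preceding Lemma 3.3. By Lemma 3.3, a probe of a random head fails with probability at most $1-\bar\chi/3$. Here we used $\chi^*\ge\chi$ and $1/(1+\chi)\le1-\chi/3$ on $[0,2]$. Thus all the probes fail with probability at most

$$\exp\big(-\Lambda^2D_i^{r-1}-5\Lambda\bar\chi\big)\le\exp(-\Lambda D_i^r).$$

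This proves (3.7) for every $Q'$.

For (3.8), condition on the chosen heads and apply Theorem 3.4 with $m=16\Lambda\le t$ and $b=b_r$. Its right-hand side is $4^m16^{-t}\le4^{-t}$, and this bound survives averaging over the heads. Markov's inequality and a union bound show that, with probability at least $1-N2^{-t}$,

$$\mathbb P\big(E(Q',\omega)\big)\le2^{-t}\qquad\text{for all tokens }i\text{ and all }\omega\in Q'.$$

Suppose that $t$ coordinates are read but $E(Q',\omega)$ fails. At most $m+2t\le3t$ trees are drawn before the $t$-th read, and one of them has $|T(\eta)|>b_r$ or $|T(\omega)|>b_r$. Each tree is drawn after $\eta$ has been determined, so it has this property with conditional probability at most $4\delta_{r-1}$. Hence

$$\mathbb P\big(|T_i^r(\omega)|\ge t\big)\le2^{-t}+12t\,\delta_{r-1}\le\delta_r.$$

This completes the induction step.

The theorem is trivial if $r=0$ or $(2^{16}t)^r\ge N$, so assume otherwise. Then $r\le N$ and $N\delta_r\le N^22^{-t}\le1$. The first $r$ restrictions compose to a $\rho$-restriction $Q$, where $\rho=2^{-14r}t^{1-r}$. This subcube is $r$-good with probability at least $1-N^22^{-t}$.

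We may generate $Q$ by drawing a uniform $\omega$ and freeing an independent random set $K$, which contains each coordinate independently with probability $\rho$. If $Q$ is $r$-good, then for every $i$,

$$\sum_{k\in K}e_i^r(\omega,\omega^k)\le\sum_{k\in K}\mathbb P\big(k\in T_i^r(\omega)\big)\le t+N\delta_r\le2t.\tag{3.9}$$

Now fix $\omega$ with $\sigma^r(\omega)>4t/\rho$, and choose a token $i$ attaining the maximum. As a function of $K$, the left side of (3.9) has mean greater than $4t$ and variance at most its mean. By Chebyshev's inequality, it exceeds $2t$ with probability at least $1/2$. Therefore

$$\mathbb P\big(\sigma^r(\omega)>4t/\rho\big)\le2N^22^{-t}\le2^{-t/2}.$$

Since $4t/\rho\le(2^{16}t)^r$, the theorem follows. □

## 4. Bounding the Second Moment

### 4.1. *$L_1$-stability and the deleted estimate*

**Theorem 4.1.** *For every $L$-layer attention network with constants $\Lambda,G$, every distribution $\mu$, and every $n\ge1$,*

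$$\beta_1(n)\le C^LG\,\frac{(\Lambda+\log n)^{L-1}}n.$$

*For $n\ge2$, the same bound holds for $\mathbb E\Phi_n^2$.*

**Proof.** Draw $2n$ independent examples and a test point, and condition on them. Form a network on the cube with $N=2n+1$ tokens. The bit of the query is unused. For each example $j$ and each token $i\ne j$, multiply $\kappa(z_i,z_j)$ by $\omega_j$. The query then has the same state as in the original network applied to the subsample $\{z_j:\omega_j=1\}$.

Choose $\omega$ uniformly among the inputs selecting exactly $n$ examples, and choose $k$ uniformly among those examples. Then $\omega^k$ is uniform among the inputs selecting $n-1$ examples. Given $\omega^k$, the index $k$ is uniform among the other $n+1$ examples.

The change in loss is at most $G\min(1,D_0^L(\omega,\omega^k))$, which we bound by (3.1). For the terms containing $A_{0j}(\omega^k)$, condition on $\omega^k$ and average over $k$. For the remaining terms, condition on $\omega$. This gives

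$$\mathbb E\min(1,D_0^L)\le\frac{12\,\mathbb E\sigma^{L-1}(\omega)}n+\frac{10\,\mathbb E\sigma^{L-1}(\omega^k)}{n+1}.\tag{4.1}$$

Under the uniform measure on the cube, each of the two subsample sizes has probability at least $1/(2N)$. Take $t=16\Lambda+\lceil8\log_2N\rceil$. By Theorem 3.5, each expectation on the right of (4.1) is at most

$$(2^{16}t)^{L-1}+N\cdot2N\cdot2^{-t/2}\le2\,(2^{16}t)^{L-1}.$$

Once the conditioning on the examples is removed, the selected subsample is i.i.d. Hence $\beta_1(n)\le44G(2^{16}t)^{L-1}/n$. The bound for $\mathbb E\Phi_n^2$ follows from (1.1). □

### 4.2. *Bounded scores*

Say that a network has *bounded scores* if $|s|\le\Lambda$ and $\kappa(z,z')=1$ whenever $z'$ is a training example. The transformers of Example 1.2 have this property.

**Theorem 4.2.** *If the network in Theorem 4.1 has bounded scores, then*

$$\beta_1(n)\le(CL)^LG\,\frac{\Lambda^{L-1}}n.$$

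*For $n\ge2$, the same bound holds for $\mathbb E\Phi_n^2$.*

**Proof.** If $n<(29\Lambda)^{L-1}e^{2\Lambda}$, then $\log n\le4L\Lambda$, and Theorem 4.1 applies. Assume the opposite, and fix any sample and query.

For $i\ne k$, let $\Delta_{ik}^r$ be the distance by which $u_i^r$ moves when example $k$ is deleted. Put

$$M_r=\max_{i\ne k}\Delta_{ik}^r,\qquad \Sigma_r=\max_i\sum_{k\ne i}\Delta_{ik}^r.$$

Both vanish for $r=0$. Suppose that $2\Lambda M_{r-1}\le1$. Then deleting $k$ changes every remaining weight of layer $r$ by a factor of at most $e$. With $A$ computed on the full sample, Lemma 3.1 gives

$$\Delta_{ik}^r\le\Lambda\Delta_{ik}^{r-1}+5A_{ik}+5e\Lambda\sum_{j\ne k}A_{ij}\big(\Delta_{ik}^{r-1}+\Delta_{jk}^{r-1}\big).$$

Since $A_{ik}\le e^{2\Lambda}/n$ and the rows of $A$ sum to one,

$$M_r\le29\Lambda M_{r-1}+5e^{2\Lambda}/n,\qquad\Sigma_r\le29\Lambda\Sigma_{r-1}+5.$$

By induction, $M_r\le6(29\Lambda)^{r-1}e^{2\Lambda}/n$, which keeps $2\Lambda M_r\le1$ for all $r<L$. Thus $\Sigma_L\le6(29\Lambda)^{L-1}$. Exchangeability gives $\beta_1(n)\le6G(29\Lambda)^{L-1}/n$. The last assertion follows from (1.1). □

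### 4.3. *Lower bounds*

Composing Lipschitz maps can already amplify a perturbation by $\Lambda^{L-1}$. The following examples show that this amplification appears in both quantities of interest. The second uses the familiar failure of the deleted estimate for parity.

**Theorem 4.3.** *Let $n\ge2$, $L\ge1$, $\Lambda\in\{1,2,\dots\}$, and $\theta=\min(1,\Lambda^{L-1}/n)$. Among $L$-layer networks with constants $\Lambda$ and $G=1$:*

*(a) some network with bounded scores has $\beta_1(n)\ge\theta/8$ for some distribution;*

*(b) some network has $\mathbb E\Phi_n^2\ge\theta/800$ for some distribution.*

**Proof.** Let $y$ be a fair bit independent of $x$, and use the absolute loss. In both examples, the first layer computes one scalar head output $a$ at the query, and every later layer multiplies the state by $\Lambda$. We may therefore predict with any $\Lambda^{L-1}$-Lipschitz function of $a$ that takes values in $[0,1]$.

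(a) Use uniform attention, with value equal to the label, and value $0$ for the query. Predict $\theta\operatorname{dist}(na,\mathbb Z)$. On $n-1$ examples this prediction is zero. On $n$ examples, $m$ of which have label $1$, it is

$$\theta\,\frac{\min(m,n+1-m)}{n+1}\ge\theta\,\frac{m(n+1-m)}{(n+1)^2}.$$

The right side has expectation $\theta n/(4(n+1))\ge\theta/8$.

(b) If $\Lambda^{L-1}<25$, the constant prediction $0$ suffices, since it has $\mathbb E\Phi_n^2=1/(4n)$. Otherwise let

$$K=\min\big(n,\lfloor\Lambda^{L-1}/25\rfloor\big)\ge\theta n/50,$$

and let $x$ be uniform on $\lceil n/K\rceil$ points, called cells. The query gives itself weight $K$ and value $1$. It gives weight $1$ and value $0$ to each example with label $1$ in its own cell, and ignores the others. If there are $m$ such examples, then $a=K/(K+m)$.

For $0\le m\le4K$ these numbers are at least $1/(25K)$ apart. By linear interpolation, we can predict $m\bmod2$ throughout this range.

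We have $I_{\exp}=1/2$. Given the inputs, the total leave-one-out losses of different cells are independent. For a cell containing $\nu\le4K+1$ examples, the total is $\nu$ times the parity of its labels, and has variance $\nu^2/4$. It follows that

$$\mathbb E\Phi_n^2\ge\frac1{4n}\,\mathbb E\big[(1+B)\mathbf 1_{B\le4K}\big],$$

where $B$ counts the other examples in the cell of $z_1$.

The variable $B$ is binomial, with mean $\lambda\le K$ satisfying $1+\lambda\ge K/2$. Moreover,

$$\mathbb E\big[(1+B)\mathbf 1_{B>4K}\big]\le\frac{\mathbb E[B(1+B)]}{4K}\le\frac{\lambda^2+2\lambda}{4K}\le\frac{1+\lambda}2.$$

Hence $\mathbb E\Phi_n^2\ge K/(16n)\ge\theta/800$. □

Theorems 4.1 and 4.3 give a necessary and sufficient condition.

**Corollary 4.4.** *Fix $L\ge2$ and a sequence $\Lambda_n$. Consider the supremum of $\mathbb E\Phi_n^2$ over all distributions and all $L$-layer networks with constants $\Lambda_n$ and $G=1$. It tends to zero if and only if $\Lambda_n=o(n^{1/(L-1)})$. If $\Lambda_n\ge\log n$, it equals $\min(1,\Lambda_n^{L-1}/n)$ up to factors depending only on $L$.*

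### 4.4. *Boolean functions*

Sec. 3 did not use symmetry, so it also covers arbitrary positional encodings and causal masks.

**Corollary 4.5.** *Consider an $L$-layer network on $\{0,1\}^N$ with constant $\Lambda$. Let $f(\omega)\in[0,1]$ be a $G$-Lipschitz function of the final state of one token, where $G\ge1$. For uniform $\omega$,*

$$\sum_{k=1}^N\mathbb E\big|f(\omega)-f(\omega^k)\big|\le C^LG\,(\Lambda+\log N)^{L-1}.$$

*If $L\ge2$ and $f$ is everywhere within $1/3$ of parity, then $\Lambda+\log N\ge c\,(N/G)^{1/(L-1)}$.*

**Proof.** The pair $(\omega,\omega^k)$ is exchangeable. Summing (3.1) over $k$ therefore bounds the left side by $22G\,\mathbb E\sigma^{L-1}$, and Theorem 3.5 applies. For an approximation of parity, the left side is at least $N/3$. □

At fixed depth and fixed $G$, a bound exponential in $\Lambda$ forces only logarithmic growth of $\Lambda$ for parity. Corollary 4.5 forces polynomial growth.

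**Remark 4.6.** The corollary contains Boppana's bound [1] for Boolean circuits of depth $L$ with $N$ inputs and gates in total. Use one token for each input and gate. Round states by the $3$-Lipschitz map $g(u)=\min(1,\max(0,3u-1))$. An OR gate attends to its children with score $\log(3N)\,g(u_j)$ and value $g(u_j)$, and to itself with weight $1$ and value $0$. Its output is $0$ if no child is true, and at least $3/4$ otherwise. Negations and AND gates are obtained using $1-g$. Thus $\Lambda=O(\log N)$ and $G=3$ suffice.

## 5. Rates of Convergence

Theorem 3.5 controls the whole tail of the sensitivity. We can therefore improve on the bound that Markov's inequality would give from Theorem 4.1. The moment calculation below follows Chatterjee's method of exchangeable pairs [4].

**Theorem 5.1.** *Consider an $L$-layer attention network with constants $\Lambda,G$. For every distribution, every $n\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

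$$|\Phi_n|\le C_L\sqrt{\frac{G\,\big(\Lambda+\log(n/\delta)\big)^L\,\log(2/\delta)}n}.$$

**Proof.** Let $S^{(k)}$ be $S$ with $z_k$ replaced by an independent copy $z_k'$, and let $p\ge2$ be even. We first show that, for samples of size at most $n$ and an independent test point $z$, both sums

$$\sum_k\big|\ell(S;z)-\ell(S^{(k)};z)\big|,\qquad\sum_k\big|\ell(S;z)-\ell(S^{\setminus k};z)\big|\tag{5.1}$$

have $L_p$ norm at most $\Gamma:=C_LG(\Lambda+\log n+p)^L$, where $C_L\ge1$.

For the first sum, use the cube in which bit $k$ chooses between two independent examples. For the second, use the cube from the proof of Theorem 4.1, conditioned on the size of the subsample. In either case the sum is at most $2G\sigma^L$. By Theorem 3.5, for all integers $t\ge t_0:=16\Lambda+8\log_2N$,

$$\mathbb P\big((\sigma^L)^{1/L}>2^{16}t\big)\le2N2^{-t/2}\le2^{-t/4}.$$

Integrating this tail gives $\|\sigma^L\|_p\le(C(t_0+pL))^L$, as required.

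Now put $g_j=I_{\exp}(S^{\setminus j})-\ell(S^{\setminus j};z_j)$ and $X=\sum_jg_j$. Let $X_i$ be $X$ evaluated on $S^{(i)}$. The variable $g_i$ has conditional mean zero with respect to $z_i$, and $X_i$ does not depend on $z_i$. Hence

$$\mathbb EX^p=\sum_i\mathbb E\,g_i\big(X^{p-1}-X_i^{p-1}\big).$$

We have $|g_i|\le1$, the pair $(X,X_i)$ is exchangeable, and

$$|a^{p-1}-b^{p-1}|\le\tfrac{p-1}2\,|a-b|\,(a^{p-2}+b^{p-2}).$$

With $V=\sum_i|X-X_i|$, it follows that $\mathbb EX^p\le(p-1)\mathbb E[X^{p-2}V]$. Hölder's inequality gives $\|X\|_p^2\le p\|V\|_p$.

For each $j$, replacing $z_j$ changes $g_j$ by at most $2$. By the bound on the first sum in (5.1) and Jensen's inequality, the total change in $g_j$ over the other replacements has $L_p$ norm at most $2\Gamma$. Thus $\|V\|_p\le4n\Gamma$.

Finally,

$$\Phi_n=\frac Xn+\frac1n\sum_j\big(I_{\exp}(S)-I_{\exp}(S^{\setminus j})\big).$$

By the bound on the second sum in (5.1), the last term has $L_p$ norm at most $\min(1,\Gamma/n)$. Therefore $\|\Phi_n\|_p\le3\sqrt{p\Gamma/n}$. Take the smallest even $p\ge\max(2,\log(1/\delta))$ and use $\mathbb P(|\Phi_n|>e\|\Phi_n\|_p)\le e^{-p}$. □

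## 6. Summary and Open Problems

Lipschitz attention networks can memorize their training data, and they can be very unstable on particular samples. Nevertheless, at fixed depth and for bounded Lipschitz losses, their $L_1$-stability under every distribution is polynomial in $\Lambda$, with the optimal exponent $L-1$. The deleted estimate thus remains consistent far beyond the range of scores covered by Uniform Stability.

Our constants are large, and Theorem 4.3 shows that exponential growth with depth is unavoidable in the worst case. We do not know whether $\beta_1(n)\le C^LG\Lambda^{L-1}/n$ holds for arbitrary kernels. Such a bound would remove both the logarithm in Theorem 4.1 and the factor $L^L$ in Theorem 4.2.

The assumption on the loss covers the misclassification probability of a randomized classifier whose class probabilities are Lipschitz in the final state. It does not cover deterministic thresholding. Similarly, normalization layers enter through their global Lipschitz constants. It would be useful to replace these constants by quantities measured on typical samples.

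Finally, Theorem 3.4 assumes nothing about the weights beyond (3.2). Can it be used to prove stability for other algorithms that repeatedly reweight their own sample, such as boosting?
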